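\documentclass[leqno,12pt]{amsart}
\usepackage{amssymb,mathrsfs,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}
\newtheorem{corollary}[theorem]{\indent\sc Corollary}
\newtheorem{proposition}[theorem]{\indent\sc Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\indent\sc Definition}
\newtheorem{remark}[theorem]{\indent\sc Remark}

\begin{document}

\title[Intrinsic Dimension and Near Neighbor Search]{Intrinsic Dimension and the Complexity of Near Neighbor Search in Finite Metric Spaces}
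\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The intrinsic dimensions of Pestov and of Hanika, Schneider and Stumme rest on the postulate that the curse of dimensionality is concentration of measure. We prove a two-sided form of this postulate for approximate near neighbor search on worst-case data, in the cell-probe model with shared randomness. To a metric space with at most $2^D$ points we attach the supremum $\partial^*$ of the intrinsic dimensions of its suitably spread data sets, taken with respect to cluster features. Then $\partial^*=D^{o(1)}$ if and only if search with approximation $D^{o(1)}$ is possible, for all radii and database sizes, with $D^{o(1)}$ bits per stored point. The lower bounds hold for arbitrary randomized data structures. On every normalized L\'evy family of intrinsic dimension $\partial$ whose points have $\partial^{O(1)}$ bits, constant approximation with constantly many probes to cells of polynomial size requires $\exp(\partial^{1/2-o(1)})$ cells per stored point, for some radius and some database size. The exponent $1/2$ is optimal.
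\end{abstract}

\maketitle

\section*{Introduction}

Similarity search is among the tasks most visibly affected by the \emph{curse of dimensionality}. Pestov~\cite{Pestov00} traced the failure of common indexing methods to \emph{concentration of measure}, and he based an axiomatic notion of \emph{intrinsic dimension} on this observation~\cite{Pestov08}. Hanika, Schneider and Stumme~\cite{HSS} carried the idea over to \emph{geometric data sets}, in which a set of features, adaptable to the task, replaces the set of all $1$-Lipschitz functions. The geometry of these objects has since been developed by Yokota~\cite{Yokota}. Their connection with algorithms, however, is a postulate: the axioms tie the dimension to concentration and say nothing about the cost of computation. This leaves two questions. Does high intrinsic dimension obstruct every search algorithm, including randomized ones that never evaluate a Lipschitz function? And are there features for which it is the only obstruction?

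Earlier answers restrict the algorithm or the space, or assume more than concentration. Concentration is known to defeat pivot tables~\cite{VP} and metric trees~\cite{Pestov13}. For algorithms that only query distances, the doubling dimension is the relevant invariant~\cite{KL}. Memory bounds are available for the Hamming cube~\cite{GPSS} and for Euclidean space~\cite{IW}. Small sketches of single points are characterized by embeddings when the space is normed~\cite{AKR}, and nonlinear spectral gaps yield upper bounds for general metrics~\cite{ANNRW}. The closest work is that of Panigrahy, Talwar and Wieder~\cite{PTW}. They derive cell-probe lower bounds for \emph{deterministic} structures from vertex expansion, which is what concentration expresses. For randomized structures they need a distribution on near pairs with the stronger property of \emph{robust expansion}.

In this paper we answer both questions for approximate near neighbor search, up to factors that are subpolynomial in the description length of a point. Let $\Omega$ be a metric space with at most $2^D$ points. We apply the dimension function of~\cite{HSS} to \emph{cluster features} and take the supremum $\partial^*(\Omega)$ over all suitably spread data sets in $\Omega$ (Definition~\ref{def:cluster}). Suppose that $D^{o(1)}$-approximate search in $\Omega$ is possible for every radius and every number $n$ of stored points, either with $t$ probes to $\sigma n$ cells of $\sigma$ bits, or with unlimited access to $bn$ bits. Theorem~\ref{thm:main} gives
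\[
 t\log(2t)\log(2t\sigma)\ \ge\ \partial^*(\Omega)^{1/2}D^{-o(1)}
 \qquad\text{or}\qquad
 b\ \ge\ \partial^*(\Omega)^{1/4}D^{-o(1)},
\]
respectively. Conversely, hashing achieves approximation $5\,\partial^*(\Omega)^{1/2}$ with constant $t$, $\sigma$ and $b$. Hence subpolynomial intrinsic dimension is equivalent to search with subpolynomial approximation and cost (Theorem~\ref{thm:equivalence}).

For normalized L\'evy families of dimension $\partial$ whose points have $\partial^{O(1)}$ bits, we obtain $t\log(2t\sigma)\ge\partial^{1/2-o(1)}$ at every constant approximation. If the concentration is Gaussian with rate $k$ and points have $k^{O(1)}$ bits, the bound is $k^{1-o(1)}$. Both exponents are optimal. All lower bounds here concern worst-case databases, and they assert that \emph{some} radius and \emph{some} database size are hard. That size may be exponential in the dimension, so we do not obtain space bounds superpolynomial in $n$. The upper bounds count memory and probes only, and they use shared randomness.

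The paper is organized as follows. Section~\ref{sec:prelim} fixes the two models. Section~\ref{sec:cluster} introduces cluster features and proves the upper bound. The lower bound takes three steps. In Section~\ref{sec:rect}, a search algorithm yields sets of small measure that retain many near pairs. In Section~\ref{sec:local}, we pass from small measure to small diameter by using the algorithm at many radii. In Section~\ref{sec:features}, we pass from typical neighbors to all neighbors by combining two radii, which produces features that do not concentrate. Section~\ref{sec:main} contains the main theorems, Section~\ref{sec:appl} their applications, and Section~\ref{sec:concl} the remaining questions.

\section{Geometric Data Sets and Search Schemes}\label{sec:prelim}

This section recalls the notions we need. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant that may change from line to line. A \emph{domain} is a non-empty finite metric space $(\Omega,d)$. We write $B(x,r)$ for the closed ball and $B(A,r)\defeq\bigcup_{x\in A}B(x,r)$.

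\begin{definition}[intrinsic dimension~\cite{HSS}]
A finite \emph{geometric data set} is a triple $\mathscr D=(X,F,\mu)$, where $\mu$ is a probability measure of full support on the finite set $X$, and $F\subseteq\mathbb R^X$ is such that $\sup_{f\in F}|f(x)-f(y)|$ is a metric. Put
\begin{gather*}
 \mathrm{ObsDiam}(\mathscr D;-\alpha)\defeq\sup_{f\in F}\,\inf\{\diam E\mid E\subseteq\mathbb R,\ \mu(f^{-1}(E))\ge1-\alpha\},\\
 \Delta(\mathscr D)\defeq\int_0^1\mathrm{ObsDiam}(\mathscr D;-\alpha)\wedge1\,\mathrm d\alpha,
 \qquad \partial_\Delta(\mathscr D)\defeq\Delta(\mathscr D)^{-2}.
\end{gather*}
For a finite metric measure space $\mathscr X=(X,d,\mu)$, the data set $\mathscr X_\bullet$ has all $1$-Lipschitz functions as features, and $\mathscr X_\circ$ has the functions $d(\cdot,y)$, $y\in X$.
\end{definition}

A sequence $(\mathscr D_k)$ is a \emph{L\'evy family} if $\Delta(\mathscr D_k)\to0$. By~\cite[Sections~4 and~5]{HSS}, $\partial_\Delta$ is a \emph{dimension function}. Every dimension function tends to infinity precisely along L\'evy families, and has the order of $\partial_\Delta$ there.

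\begin{definition}[search scheme]
Let $c\ge1$, $r>0$ and $n\in\mathbb N_{\ge1}$. A \emph{$(c,r,n)$-scheme} on a domain $\Omega$ has a random seed and two procedures, both of which know $\Omega$ and the seed. The first turns a \emph{database} $P\subseteq\Omega$ with $1\le|P|\le n$ into a memory state. The second inspects the memory and accepts or rejects a \emph{query} $y\in\Omega$. For all $P$ and $y$, the acceptance probability is at least $2/3$ if $d(y,P)\le r$, and at most $1/3$ if $d(y,P)>cr$.

Let $b,t,\sigma\in\mathbb N_{\ge1}$. The scheme uses \emph{$b$ bits per point} if the memory has at most $bn$ bits. It uses \emph{$t$ probes and overhead $\sigma$} if the memory has at most $\sigma n$ cells of at most $\sigma$ bits each, and every query reads at most $t$ cells, chosen adaptively. We say that $\Omega$ \emph{admits $c$-approximate search} with given resources if a $(c,r,n)$-scheme with these resources exists for all $r$ and $n$.
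\end{definition}

A structure that returns a $c$-approximate nearest neighbor with probability $2/3$ solves this decision problem, so our lower bounds apply to it as well.

We use entropy $H$, mutual information $I$ and relative entropy $\KL$ as in~\cite{CT}. For probability measures $\alpha,\beta$, a function $\phi$ with values in $[0,1]$ and an event $E$, Pinsker's inequality and data processing give
\begin{gather}
 |\alpha(\phi)-\beta(\phi)|\le\sqrt{\KL(\alpha\|\beta)/2},\label{eq:pinsker}\\
 \alpha(E)\log(1/\beta(E))\le\KL(\alpha\|\beta)+\log2,\label{eq:event}
\end{gather}
where $\alpha(\phi)\defeq\int\phi\,\mathrm d\alpha$. Now let $x_1,\dots,x_n$ be independent with law $\pi$, and let $x_*$ be one of them, selected by an independent uniform index. If $\xi$ is independent of the sample and $M$ is a function of the sample and $\xi$, then
\begin{equation}\label{eq:memory}
 I(x_*;M,\xi)\le\tfrac1n\sum\nolimits_iI(x_i;M,\xi)\le\tfrac1nI(x_1,\dots,x_n;M,\xi)\le\tfrac1nH(M\mid\xi).
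\end{equation}
Finally, let $V\subseteq L^2(\pi)$ be a linear subspace and $\chi(s)\defeq(s\vee0)\wedge1$. Then
\begin{equation}\label{eq:rademacher}
 \E\sup_{g\in V,\ \|g\|_2\le1}\Bigl|\tfrac1n\sum\nolimits_i\chi(g(x_i))-\pi(\chi\circ g)\Bigr|\le4\sqrt{\dim V/n}.
\end{equation}
Indeed, symmetrization and contraction~\cite[Lemma~6.3, Theorem~4.12]{LT} bound the left side by $\frac4n\E\sup_g|\sum_i\epsilon_ig(x_i)|$, with independent random signs $\epsilon_i$. Expanding $g$ in an orthonormal basis shows that this expectation is at most $\sqrt{n\dim V}$.

\section{Cluster Features}\label{sec:cluster}

In this section we choose the features that suit near neighbor search. Every measure concentrates once the metric is scaled down far enough, so the definition includes a normalization.

\begin{definition}[cluster dimension]\label{def:cluster}
A \emph{population} in a domain $\Omega$ is a triple $\mathscr X=(X,d,\mu)$, where $\mu$ is a probability measure on $\Omega$ and $X=\spt\mu$. For $R>0$, we call $\mathscr X$ \emph{$R$-spread} if $\mu(A)\le1/8$ whenever $\diam A\le R$.

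Let $F_R$ be the set of \emph{cluster features}, that is, of sums $f_1+\dots+f_m$ of non-negative $1$-Lipschitz functions on $X$ whose supports are pairwise disjoint and of diameter at most $R$. Put $\mathscr X_R\defeq(X,R^{-1}F_R,\mu)$. The \emph{cluster dimension} of $\Omega$ is
\[
 \partial^*(\Omega)\defeq\sup\{\partial_\Delta(\mathscr X_R)\mid R>0,\ \mathscr X\text{ an $R$-spread population in }\Omega\},
\]
with $\sup\emptyset\defeq1$.
\end{definition}

A cluster feature is the maximum of its summands and hence $1$-Lipschitz. The features $(R/2-d(\cdot,x))\vee0$ separate points. Thus $\mathscr X_R$ is a geometric data set, and
\begin{equation}\label{eq:bullet}
 \partial_\Delta(\mathscr X_\bullet)\le\partial^*(\Omega)\qquad\text{for every $1$-spread population $\mathscr X$ in $\Omega$.}
\end{equation}

We estimate $\partial^*$ through the following property. It is a quantitative form of metric sparsification~\cite{CTWY} and is dual to padded decomposability, see~\cite{CF,Naor}. The next two lemmas use the classical carving and ball-growing arguments~\cite{AP}.

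\begin{definition}
A domain $\Omega$ is \emph{$(\rho,s,K)$-sparsifiable} if every probability measure $\mu$ on $\Omega$ admits a set $A$ with $\diam A\le\rho$, $\mu(A)>0$ and $\mu(B(A,s))\le K\mu(A)$.
\end{definition}

\begin{lemma}\label{lem:carve}
Let $\Omega$ be $(\rho,s,K)$-sparsifiable and $\mu$ a probability measure on $\Omega$. There are sets $A_1,\dots,A_q\subseteq\spt\mu$, of diameter at most $\rho$ and at mutual distances greater than $s$, whose unions $A_{\le i}\defeq A_1\cup\dots\cup A_i$ satisfy $\mu(B(A_{\le i},s))\le K\mu(A_{\le i})$ for all $i$, and $\mu(B(A_{\le q},s))=1$.
\end{lemma}

\begin{proof}
As long as $X_i\defeq\spt\mu\setminus B(A_{\le i-1},s)$ is non-empty, apply the definition to $\mu$ conditioned on $X_i$ and intersect the resulting set with $X_i$. This gives a non-empty $A_i\subseteq X_i$ with $\mu(B(A_i,s)\cap X_i)\le K\mu(A_i)$. Sum these inequalities.
\end{proof}

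\begin{lemma}\label{lem:feature}
Let $\Omega$ be $(\rho,s,2^m)$-sparsifiable with $m\in\mathbb N_{\ge1}$, let $R\ge\rho+2s$, and let $\mathscr X=(X,d,\mu)$ be an $R$-spread population in $\Omega$.
\begin{enumerate}
\item There is $A\subseteq X$ with $\mu(A)\ge2^{-m-3}$ and $\mu(B(A,s))\le1/4$.
\item $\Delta(\mathscr X_R)\ge s/(32mR)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In Lemma~\ref{lem:carve}, take the first $i$ with $\mu(B(A_{\le i},s))\ge1/8$, and put $A\defeq A_{\le i}$. Since $\diam B(A_i,s)\le R$, we have $\mu(B(A,s))\le1/4$. Also $\mu(A)\ge2^{-m}/8$.

(2) Suppose that the $s$-neighborhood of a set $A$ has at most $2^m$ times its measure. Then one of the sets $B(A,is/m)$, $0\le i<m$, has at least half the measure of the next. So $\Omega$ is $(R-2s',s',2)$-sparsifiable for $s'\defeq s/m$. Carry out the construction of (1) with these parameters. The function $\sum_{j\le i}\bigl((s'/2-d(\cdot,A_j))\vee0\bigr)$ lies in $F_R$. It equals $s'/2$ on a set of measure at least $1/16$ and vanishes on a set of measure at least $3/4$. Hence $\mathrm{ObsDiam}(\mathscr X_R;-\alpha)\ge s'/(2R)$ for all $\alpha<1/16$.
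\end{proof}

If $|\Omega|\le2^D$, a heaviest point shows that $\Omega$ is $(0,s,2^D)$-sparsifiable for every $s$. Therefore $\sqrt{\partial^*(\Omega)}\le64D$.

\begin{lemma}\label{lem:expand}
If $\Omega$ is not $(R,s,8)$-sparsifiable, then $\sqrt{\partial^*(\Omega)}\ge7R/(8s)$.
\end{lemma}

\begin{proof}
There is a population $\mathscr X$ with $\mu(B(A,s))\ge8\mu(A)$ whenever $\diam A\le R$. It is $R$-spread. Let $f=\sum_if_i\in F_R$ and $k\ge1$. Within $X$, the $s$-neighborhood of $\{f_i>ks\}$ lies in $\{f_i>(k-1)s\}$. Summing over $i$ and iterating, we get $\mu(f>ks)\le8^{-k}$. Thus $\mathrm{ObsDiam}(\mathscr X_R;-\alpha)\le ks/R$ for $\alpha\ge8^{-k}$, and $\Delta(\mathscr X_R)\le\frac sR\sum_{k\ge0}8^{-k}=8s/(7R)$.
\end{proof}

The upper bound is now a distance-sensitive Bloom filter~\cite{Bloom,KM}.

\begin{proposition}\label{prop:upper}
Every domain $\Omega$ admits $5\sqrt{\partial^*(\Omega)}$-approximate search with $243$ bits per point, in which a query reads at most $9$ bits.
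\end{proposition}

\begin{proof}
Given $r$, put $R\defeq4r\sqrt{\partial^*(\Omega)}$. By Lemma~\ref{lem:expand}, $\Omega$ is $(R,2r,8)$-sparsifiable. Call a family of sets of diameter at most $R$, at mutual distances greater than $2r$, a clustering. By Lemma~\ref{lem:carve}, every probability measure gives mass at least $1/8$ to the union of some clustering. The minimax theorem yields a random clustering that covers each point with probability at least $1/8$.

The seed consists of nine independent such clusterings, each with a uniformly random map from its clusters to the positions of its own table of $27n$ bits. A bit is set if it is the image of a cluster meeting $P$. In each clustering, at most one cluster lies within distance $r$ of a query $y$. The query reads the bits of these clusters and accepts if one of them is set.

If $d(y,P)\le r$, the query rejects with probability at most $(7/8)^9<1/3$. If $d(y,P)>R+r$, none of its clusters meets $P$, so it accepts with probability at most $9/27$.
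\end{proof}

\section{Search Schemes and Dense Rectangles}\label{sec:rect}

We begin the lower bound by extracting combinatorial structure from an arbitrary scheme.

\begin{definition}[dense rectangle]
An \emph{$r$-coupling} is a non-zero finite measure $\omega$ on $\{(x,y)\in\Omega^2\mid d(x,y)\le r\}$. Its marginals are denoted by $\omega_1,\omega_2$. For $u,v\ge0$, a set $A\times B$ is a \emph{$(u,v)$-rectangle} of $\omega$ if
\[
 \omega(A\times B)>0,\qquad\omega(A\times B)\ge e^{-u}\omega_1(A),\qquad\omega(A\times B)\ge e^{-v}\omega_2(B).
\]
\end{definition}

\begin{lemma}\label{lem:trim}
Every $(u,v)$-rectangle $A\times B$ of $\omega$ contains a set $A'\times B'$ such that the restriction $\omega'$ of $\omega$ to $A'\times B'$ has mass at least $\omega(A\times B)/3$ and
\[
 \omega_1'\ge\tfrac13e^{-u}\omega_1\ \text{ on }A',\qquad\omega_2'\ge\tfrac13e^{-v}\omega_2\ \text{ on }B'.
\]
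Consequently, every $(u',v')$-rectangle of $\omega'$ intersects $A'\times B'$ in a $(u+u'+2,v+v'+2)$-rectangle of $\omega$.
\end{lemma}

\begin{proof}
Delete rows and columns that violate the displayed inequalities, one at a time, until none remains. The deleted rows carry mass at most $\frac13e^{-u}\omega_1(A)\le\frac13\omega(A\times B)$, and likewise the deleted columns. The last claim follows by summing the displayed inequalities, as $\log3<2$.
\end{proof}

We say that $\omega'$ arises by \emph{trimming}. For the rest of this section, fix a $(c,r,n)$-scheme and an $r$-coupling $\omega$ of mass one. Write $\pi,\nu$ for its marginals, and $\omega_x$ for the conditional law of $y$ given $x$. Assume that
\begin{equation}\label{eq:thin}
 \pi(B(x,2cr))\le\tfrac1{12n}\qquad(x\in\spt\pi).
\end{equation}
Every $y\in\spt\nu$ is within distance $r$ of $\spt\pi$, so that $\nu(\{y\})\le\pi(B(y,cr))\le1/(12n)$.

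Let the database consist of independent samples $x_1,\dots,x_n$ from $\pi$, and let $S\subseteq\Omega$ be the set of accepted queries. Then $\E\,\omega_{x_*}(S)\ge2/3$ and $\E\,\nu(S)\le1/3+1/12$. We may therefore fix the seed so that
\begin{equation}\label{eq:advantage}
 \E\,\omega_{x_*}(S)-\E\,\nu(S)\ge\tfrac14 .
\end{equation}

The next lemma is a version of the cell-sampling theorem of Panigrahy, Talwar and Wieder~\cite[Theorem~1.5]{PTW}. We prove it, following their strategy, in the form needed here.

\begin{lemma}\label{lem:probe}
Assume~\eqref{eq:thin}. Let the scheme use $t$ probes and overhead $\sigma$, and put $\kappa\defeq t\log(2t\sigma)$. If $\log n\ge C\kappa$, then $\omega$ has a $(C\kappa,C\log2t)$-rectangle $A\times B$ with $\pi(A)\le n^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\gamma\defeq1/(30t)$, $p\defeq\gamma^2/(3t\sigma^2)$ and $\theta\defeq\gamma^2p^{2t}$. Then $\log(1/\theta)=O(\kappa)$, so we may assume $n\ge\theta^{-2}$. Suppose that there is no $(\log\frac1\theta,\log\frac1\gamma)$-rectangle with $\pi(A)\le n^{-1/2}$. For a set $B$ with $\nu(B)\le1/n$, let $A_B\defeq\{x\in\spt\pi\mid\omega_x(B)>\theta\}$. Then $\theta\pi(A_B)\le\omega(A_B\times B)\le1/n$, and in particular $\pi(A_B)\le n^{-1/2}$. Hence
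\begin{equation}\label{eq:shatter}
 \omega(A_B\times B)\le\gamma\,\nu(B).
\end{equation}

We may assume that every query makes exactly $t$ probes. We reveal part of the memory in $t$ rounds, and construct sets $\spt\nu=Q_0\supseteq\dots\supseteq Q_t$ such that after round $k$ the first $k$ cells read by each query in $Q_k$ are known.

In round $k$, group the queries in $Q_{k-1}$ by the address of their $k$-th probe. By a fixed rule, split every group into \emph{blocks} of $\nu$-measure at most $1/n$, all but at most one of which have measure at least $1/(2n)$. This is possible since the atoms of $\nu$ are at most $1/(12n)$. Number the blocks, of which there are at most $3\sigma n$. Keep block $j$ if $\xi_{k,j}=1$, where the $\xi_{k,j}$ are independent Bernoulli variables of mean $p$, independent of the database. Let $Q_k$ be the union of the kept blocks, and reveal the cell addressed by each of them.

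Let $M$ be the list of all revealed contents. Then $H(M\mid\xi)\le3tp\sigma^2n=\gamma^2n$. By~\eqref{eq:memory} and~\eqref{eq:pinsker}, every function $\phi\colon\spt\pi\to[0,1]$ determined by $(M,\xi)$ satisfies
\begin{equation}\label{eq:transfer}
 \E\,\phi(x_*)\le\E\,\pi(\phi)+\gamma .
\end{equation}

With $B$ ranging over the blocks of round $k$, define
\[
 \phi_k(x)\defeq1\wedge\Bigl(p^{1-k}\sum\nolimits_{B\colon x\in A_B}\omega_x(B)\Bigr),\qquad m_k(x)\defeq p^{-k}\omega_x(Q_k\cap S).
\]
Whatever the database, each query of $Q_0$ lies in $Q_k$ with probability $p^k$. So~\eqref{eq:shatter} gives $\E\,\pi(\phi_k)\le\gamma$, and~\eqref{eq:transfer} gives $\E\,\phi_k(x_*)\le2\gamma$.

Condition on the database, on $x=x_*$ and on the earlier rounds. Writing $\xi_B$ for the variable of the block $B$, we have
\[
 m_k(x)-m_{k-1}(x)=p^{-k}\sum\nolimits_B(\xi_B-p)\,\omega_x(B\cap S).
\]
The blocks with $x\in A_B$ contribute a term of mean absolute value at most $2p^{1-k}\sum_{B\colon x\in A_B}\omega_x(B)$. The other blocks contribute a centered term of variance at most $p^{-2t}\theta=\gamma^2$. Thus $1\wedge|m_k(x)-m_{k-1}(x)|$ has conditional mean at most $2\phi_k(x)+\gamma$, and mean at most $5\gamma$. Since $m_0(x)=\omega_x(S)\le1$, the function $\phi\defeq1\wedge m_t$ satisfies $\E\,\omega_{x_*}(S)\le\E\,\phi(x_*)+5t\gamma$.

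The answers to all queries in $Q_t$ are determined by $(M,\xi)$, and hence so is $\phi$. Moreover $\E\,\pi(\phi)\le p^{-t}\E\,\nu(Q_t\cap S)=\E\,\nu(S)$. By~\eqref{eq:transfer}, the left side of~\eqref{eq:advantage} is at most $6t\gamma=1/5$, a contradiction.
\end{proof}

When only the size of the memory is bounded, there are no cells to sample. We show instead that the coupling has many large singular values, and use the eigenvalue count of Arora, Barak and Steurer~\cite{ABS}.

\begin{lemma}\label{lem:bits}
Assume~\eqref{eq:thin}. Let the scheme use $b$ bits per point, and let $|\spt\pi|\le n^a$ with $a\ge1$. If $\log n\ge Cb$, then $\omega$ has a $(Cab,Cab)$-rectangle $A\times B$ with $\pi(A)\le n^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\eta\defeq e^{-40b}$, $\lambda\defeq\eta^{8a}$, $\delta\defeq n^{-1/2}$ and $w\defeq\log(4/\lambda^2)$. Suppose that there is no $(w,w)$-rectangle with $\pi(A)\le\delta$. Let $T\colon L^2(\pi)\to L^2(\nu)$ be the conditional expectation given $y$, so that $T^*g(x)=\omega_x(g)$. Both $T$ and $T^*$ are contractions that preserve positivity and integrals.

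\textit{Claim.} If $f\ge0$ and $\pi(f>0)\le\delta$, then $\|Tf\|_2\le\lambda\|f\|_2$.

Otherwise, normalize $\|f\|_2=1$ and put $g\defeq Tf/\|Tf\|_2$. Then $\int f(x)g(y)\,\mathrm d\omega>\lambda$. Writing $fg=(f\wedge g)(f\vee g)$, the Cauchy--Schwarz inequality gives $\int(f\wedge g)^2\,\mathrm d\omega>\lambda^2/2$. For $A_s\defeq\{f^2>s\}$ and $B_s\defeq\{g^2>s\}$, this reads
\[
 \int_0^\infty\omega(A_s\times B_s)\,\mathrm ds>\frac{\lambda^2}4\int_0^\infty\bigl(\pi(A_s)+\nu(B_s)\bigr)\,\mathrm ds .
\]
Some $A_s\times B_s$ is then an excluded rectangle. This proves the claim.

Let $f\ge0$ have integral one. The part of $f$ on $\{f>1/\delta\}$ falls under the claim, and the rest has norm at most $\delta^{-1/2}$. So $Q\defeq T^*T$ satisfies $\|Qf\|_2\le\lambda\|f\|_2+\delta^{-1/2}$, and by iteration $\|Q^kf\|_2\le\lambda^k\|f\|_2+2\delta^{-1/2}$. Apply this to $f_x\defeq\mathbf 1_{\{x\}}/\pi(\{x\})$. As the functions $\pi(\{x\})^{1/2}f_x$ form an orthonormal basis, the singular values $s_j$ of $T$ obey
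\[
 \sum\nolimits_js_j^{4k}=\sum\nolimits_x\pi(\{x\})\|Q^kf_x\|_2^2\le2\lambda^{2k}n^a+8/\delta .
\]
For $k\defeq\lceil\log n/(16\log(1/\eta))\rceil$ we have $\lambda^{2k}n^a\le1$ and $\eta^{-4k}\le\eta^{-4}n^{1/4}$. Hence the span $V\subseteq L^2(\pi)$ of the singular vectors with $s_j>\eta$ has dimension at most $10\eta^{-4}n^{3/4}$.

Let $\psi\defeq T^*\mathbf 1_S$, so that $\psi(x)=\omega_x(S)\in[0,1]$ and $\pi(\psi)=\nu(S)$. Its projection $\psi_0$ onto $V$ satisfies $\|\psi_0\|_2\le1$ and $\|\psi-\psi_0\|_2\le\eta$. The set $E\defeq\{|\psi-\psi_0|>\sqrt\eta\}$ has $\pi(E)\le\eta$ and is determined by the memory, whose entropy is at most $bn$. By~\eqref{eq:memory} and~\eqref{eq:event}, $x_*$ lies in $E$ with probability at most $(b+1)/(40b)\le1/20$. Since $|\psi-\chi\circ\psi_0|\le1\wedge|\psi-\psi_0|$, inequality~\eqref{eq:rademacher} yields
\[
 \E\,\psi(x_*)-\E\,\pi(\psi)\le\tfrac1{20}+\sqrt\eta+\eta+4\sqrt{10\eta^{-4}n^{-1/4}} .
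\]
For $\log n\ge Cb$ this is less than $1/4$, contradicting~\eqref{eq:advantage}.
\end{proof}

\section{Localization}\label{sec:local}

The rectangles found so far have small measure, but they may be scattered over the whole domain. We now make their diameter small.

\begin{definition}
A domain is \emph{$(L,u,v)$-local} if, for every $r>0$, every $r$-coupling has a $(u,v)$-rectangle $A\times B$ such that $B$ lies in a ball of radius $Lr$.
\end{definition}

Iterating the preceding lemmas at one radius is too expensive. The gain of one step is governed by the number of large balls needed to cover the data, while the total gain required is governed by the number of small balls. We therefore choose anew, in every step, a radius at which the logarithms of these two numbers are comparable.

\begin{proposition}\label{prop:local}
Let $D,\ell\in\mathbb N_{\ge1}$ and $|\Omega|\le2^D$. Put $a\defeq D^{1/\ell}$ and $L\defeq2(9c)^\ell$.
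\begin{enumerate}
\item If $\Omega$ admits $c$-approximate search with $t$ probes and overhead $\sigma$, then it is $(L,\,C\ell^2a^2\kappa,\,C\ell^2a^2\log2t)$-local, where $\kappa=t\log(2t\sigma)$.
\item If $\Omega$ admits $c$-approximate search with $b$ bits per point, then it is $(L,\,C\ell^2a^3b,\,C\ell^2a^3b)$-local.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(h,u_0,v_0)\defeq(C\kappa,C\kappa,C\log2t)$ in case (1), and $(h,u_0,v_0)\defeq(Cb,Cab,Cab)$ in case (2). Fix $r>0$ and put $r_j\defeq(9c)^jr$ for $0\le j\le\ell$. Let $N_j(A)$ be the least number of balls of radius $r_j$ in $\Omega$ that cover $A$. This number is monotone in $A$ and antitone in $j$.

\textit{Claim.} Let $\omega$ be an $r$-coupling and $X\defeq\spt\omega_1$. If $\log N_\ell(X)\ge h$, then $\omega$ has a $(u_0,v_0)$-rectangle $A\times B$ with $A\subseteq X$ and
\[
 \log N_i(A)\le\bigl(1-\tfrac1{7a}\bigr)\log N_i(X)\qquad\text{for some }i\in\{0,\dots,\ell\}.
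\]

\textit{Proof of the claim.} We may assume that $\omega$ has mass one. Since $\log N_0(X)\le D$ and $\log N_\ell(X)\ge1$, there is $j<\ell$ such that $N\defeq N_j(X)$ and $N'\defeq N_{j+1}(X)$ satisfy $N\le(N')^a$. Note that $N'\ge e^h$.

Choose $\phi\colon X\to\Omega$ with $|\phi(X)|\le N$ and $d(x,\phi(x))\le r_j$ for all $x$. The image $\hat\omega$ of $\omega$ under $\phi\times\mathrm{id}$ is a $2r_j$-coupling. Preimages of its rectangles are rectangles of $\omega$ with the same parameters. Put
\[
 Y\defeq\{x\in\phi(X)\mid\hat\omega_1(B(x,4cr_j))\ge(N')^{-1/2}\}.
\]
A maximal subset of $Y$ with mutual distances greater than $8cr_j$ has at most $(N')^{1/2}$ elements. The balls of radius $8cr_j+r_j\le r_{j+1}$ around them cover $\phi^{-1}(Y)$. So if $\hat\omega_1(Y)\ge1/2$, the $(0,\log2)$-rectangle $\phi^{-1}(Y)\times\Omega$ proves the claim with $i=j+1$.

Otherwise the set $G$ of all $x\in\phi(X)\setminus Y$ with $\hat\omega_1(\{x\})\ge1/(4N)$ has mass at least $1/4$. Trim the $(0,\log4)$-rectangle $G\times\Omega$ of $\hat\omega$, and normalize the result to mass one. We obtain a $2r_j$-coupling whose first marginal $\pi$ is supported in $G$, satisfies $\pi\le12\hat\omega_1$, and has all its atoms at least $1/(12N)$. This coupling satisfies~\eqref{eq:thin} for the radius $2r_j$ and
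\[
 n\defeq\lfloor(N')^{1/2}/144\rfloor\ge(N')^{1/3}\ge e^{h/3}.
\]
Moreover $|\spt\pi|\le N\le n^{3a}$. Apply Lemma~\ref{lem:probe} or Lemma~\ref{lem:bits} to a $(c,2r_j,n)$-scheme, and then the last assertion of Lemma~\ref{lem:trim}. This gives a $(u_0,v_0)$-rectangle $\hat A\times B$ of $\hat\omega$ with $\hat A\subseteq\spt\pi$ and $\pi(\hat A)\le n^{-1/2}$. Therefore
\[
 N_j(\phi^{-1}(\hat A))\le|\hat A|\le12N(N')^{-1/6}\le N(N')^{-1/7}\le N^{1-1/(7a)},
\]
which proves the claim with $i=j$.

Now start from any $r$-coupling. As long as the claim applies, replace the current coupling by the trimming of the rectangle that the claim provides. During this process $\sum_{i=0}^\ell\log\log N_i(X)$ lies in $[0,(\ell+1)\log D]$, and it drops by at least $1/(7a)$ in each step. Since $\log D\le\ell a$, there are at most $15\ell^2a^2$ steps.

At the end $N_\ell(X)<e^h$. The second marginal of the final coupling is then supported in fewer than $e^h$ balls of radius $r_\ell+r\le Lr$. If $B$ is the heaviest of them, $\Omega\times B$ is an $(h,0)$-rectangle of the final coupling. Going back through the steps with Lemma~\ref{lem:trim}, we find inside $\Omega\times B$ a rectangle of the original coupling with parameters $15\ell^2a^2(u_0+2)+h$ and $15\ell^2a^2(v_0+2)$.
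\end{proof}

\section{From Rectangles to Features}\label{sec:features}

A rectangle retains a small fraction of the pairs of one coupling, whereas a Lipschitz function has to respect all near pairs at once. This section bridges the difference. Throughout, $\Omega$ is $(L,u,v)$-local with $L\ge1$ and $u\ge v\ge1$.

\begin{lemma}\label{lem:center}
Let $X,Y$ be random points of $\Omega$ with $d(X,Y)\le r$. There is a random point $Z$, a function of $(X,Y)$, with
\[
 d(Y,Z)\le Lr,\qquad H(Z\mid X)\le u+3,\qquad H(Z\mid Y)\le v+3 .
\]
\end{lemma}

\begin{proof}
Let $\omega^0$ be the law of $(X,Y)$. While $\omega^{i-1}\ne0$, take a $(u,v)$-rectangle of $\omega^{i-1}$ whose second side lies in a ball $B(z_i,Lr)$. Let $\eta^i$ be its trimming, and put $\omega^i\defeq\omega^{i-1}-\eta^i$. The process terminates, and the supports of the $\eta^i$ partition that of $\omega^0$. Let $J$ be the index with $(X,Y)\in\spt\eta^J$, and put $Z\defeq z_J$. By Lemma~\ref{lem:trim},
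\[
 H(J\mid X)=\sum_{x,i}\eta^i_1(x)\log\frac{\omega_1^0(x)}{\eta_1^i(x)}\le u+\log3+\sum_x\sum_i\eta^i_1(x)\log\frac{\omega_1^0(x)}{\omega_1^{i-1}(x)} .
\]
Since $\eta^i_1(x)=\omega_1^{i-1}(x)-\omega^i_1(x)$, the inner sum is a lower Riemann sum for $\int_0^{\omega_1^0(x)}\log(\omega_1^0(x)/s)\,\mathrm ds=\omega_1^0(x)$. Thus $H(Z\mid X)\le u+\log3+1\le u+3$. The same argument applies to $Y$.
\end{proof}

Next we divide this information cost among the steps of a random walk, and we remove the dependence on the coupling. Put
\[
 k\defeq\lceil96(v+3)\rceil,\qquad W\defeq2k(L+1)\le CLv,\qquad U\defeq u/v+6 .
\]

\begin{lemma}\label{lem:kernel}
For every $s>0$ there are probability measures $\alpha_y,\beta_x$ on $\Omega$ $(x,y\in\Omega)$ such that $\spt\alpha_y\subseteq B(y,Ws)$ and, for all $E\subseteq\Omega$,
\begin{equation}\label{eq:dominate}
 d(x,y)\le s,\quad\alpha_y(E)\ge\tfrac14\qquad\Longrightarrow\qquad\beta_x(E)\ge e^{-U}.
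\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be a probability measure of full support on $\Gamma\defeq\{(x,y)\mid d(x,y)\le s\}$. Form the Markov chain $X_1,Y_1,X_2,\dots,X_k,Y_k$ in which all pairs $(X_i,Y_i)$ and $(X_{i+1},Y_i)$ have law $\omega$. Apply Lemma~\ref{lem:center} to $(X_1,Y_k)$ with $r\defeq2ks$. The resulting $Z$ satisfies $d(Y_i,Z)\le Ws$ for every $i$.

By the Markov property, $I(Z;Y_i\mid X_1,Y_1,\dots,X_i)\ge I(Z;Y_i\mid X_i)$. The chain rule, applied to the chain and to its reversal, therefore gives
\[
 \sum\nolimits_iI(Z;Y_i\mid X_i)\le H(Z\mid X_1),\qquad\sum\nolimits_iI(Z;X_i\mid Y_i)\le H(Z\mid Y_k).
\]
Hence, for some $i$,
\begin{equation}\label{eq:step}
 \frac{I(Z;Y_i\mid X_i)}{u+3}+\frac{I(Z;X_i\mid Y_i)}{v+3}\le\frac2k .
\end{equation}

Let $\mathcal K$ be the convex set of all systems of probability measures $(\alpha_y,\beta_x,\zeta_{xy})$ on $\Omega$ for which $\spt\alpha_y\subseteq B(y,Ws)$ and all the numbers
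\[
 \Psi_{xy}\defeq\frac{\KL(\zeta_{xy}\|\beta_x)}{u+3}+\frac{\KL(\zeta_{xy}\|\alpha_y)}{v+3}\qquad((x,y)\in\Gamma)
\]
are finite. Each $\Psi_{xy}$ is a non-negative convex function on $\mathcal K$. The conditional laws of $Z$ given $Y_i=y$, given $X_i=x$, and given both form an element of $\mathcal K$. By~\eqref{eq:step}, it satisfies $\int\Psi\,\mathrm d\omega\le2/k$.

It follows that some element of $\mathcal K$ has $\Psi_{xy}<3/k$ on all of $\Gamma$. Otherwise, separation of convex sets would give a probability measure $\omega'$ on $\Gamma$ with $\int\Psi\,\mathrm d\omega'\ge3/k$ throughout $\mathcal K$. Mixing $\omega'$ with the uniform measure in proportions $3:1$ would then contradict the preceding paragraph.

For this element, $\KL(\zeta_{xy}\|\alpha_y)\le1/32$ and $\KL(\zeta_{xy}\|\beta_x)\le u/(32v)$. If $\alpha_y(E)\ge1/4$, then $\zeta_{xy}(E)\ge1/8$ by~\eqref{eq:pinsker}. Now~\eqref{eq:event} gives $\log(1/\beta_x(E))\le8(u/(32v)+\log2)\le U$.
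\end{proof}

By~\eqref{eq:dominate}, a point drawn from $\alpha_y$ tends to have comparable weight under $\beta_x$ for each single neighbor $x$ of $y$. We need this for all neighbors simultaneously. We obtain it by averaging one system of measures against a second one at a smaller radius, in the spirit of randomized smoothing of classifiers~\cite{CRK}.

\begin{proposition}\label{prop:sparse}
For every $s>0$, the domain $\Omega$ is $(2W^2s,s,2^m)$-sparsifiable, where $m\defeq\lceil3U+1\rceil\le Cu/v$.
\end{proposition}

\begin{proof}
Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be given by Lemma~\ref{lem:kernel} for the radii $s$ and $Ws$, respectively. For $y,z\in\Omega$, put
\[
 E_{y,z}\defeq\{w\in\Omega\mid\beta'_w(z)\ge e^{-U}\alpha'_y(z)\},\qquad
 g_z(y)\defeq\begin{cases}\alpha'_y(z)&\text{if }\alpha_y(E_{y,z})\ge\frac14,\\0&\text{otherwise.}\end{cases}
\]
Fix $y$, and let $w\in\spt\alpha_y$, so that $d(w,y)\le Ws$. The set $\{z\mid w\notin E_{y,z}\}$ has $\beta'_w$-measure less than $e^{-U}$. By~\eqref{eq:dominate}, its $\alpha'_y$-measure is less than $1/4$. Averaging over $w$ with respect to $\alpha_y$ gives $\sum_z\alpha'_y(z)(1-\alpha_y(E_{y,z}))<1/4$. By Markov's inequality,
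\begin{equation}\label{eq:mass}
 \sum\nolimits_zg_z(y)\ge\tfrac12\qquad(y\in\Omega).
\end{equation}

Suppose that $g_z(y)>0$ and $d(x,y)\le s$. Then $\beta_x(E_{y,z})\ge e^{-U}$ by~\eqref{eq:dominate}, whence $\sum_w\beta_x(w)\beta'_w(z)\ge e^{-2U}g_z(y)$. The left side does not depend on $y$, and its sum over $z$ is one. So the functions $g_z^*(x)\defeq\max_{y\in B(x,s)}g_z(y)$ satisfy
\begin{equation}\label{eq:maximal}
 \sum\nolimits_zg_z^*(x)\le e^{2U}\qquad(x\in\Omega).
\end{equation}

Let $\mu$ be any probability measure on $\Omega$. The set $A_{z,\tau}\defeq\{g_z>\tau\}$, $\tau>0$, lies in $B(z,W^2s)$, and its $s$-neighborhood is $\{g_z^*>\tau\}$. Integrating~\eqref{eq:mass} and~\eqref{eq:maximal}, we obtain
\[
 \sum\nolimits_z\int_0^\infty\mu(A_{z,\tau})\,\mathrm d\tau\ge\tfrac12,\qquad\sum\nolimits_z\int_0^\infty\mu(B(A_{z,\tau},s))\,\mathrm d\tau\le e^{2U}.
\]
Thus some $A=A_{z,\tau}$ has $\mu(A)>0$ and $\mu(B(A,s))\le2e^{2U}\mu(A)\le2^m\mu(A)$.
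\end{proof}

\section{Intrinsic Dimension and the Cost of Search}\label{sec:main}

We can now combine the three steps.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $D,\ell\in\mathbb N_{\ge1}$, let $\Omega$ be a domain with $|\Omega|\le2^D$, let $c\ge1$, and put $\Lambda\defeq(10c)^{2\ell}D^{6/\ell}$.
\begin{enumerate}
\item If $\Omega$ admits $c$-approximate search with $t$ probes and overhead $\sigma$, then
\[
 \sqrt{\partial^*(\Omega)}\le C\Lambda\,t\log(2t)\log(2t\sigma).
\]
Moreover, every $R$-spread population $(X,d,\mu)$ in $\Omega$ contains a set $A$ with
\[
 \mu(A)\ge(2t\sigma)^{-Ct},\qquad\mu\Bigl(B\Bigl(A,\frac R{C\Lambda\log^2(2t)}\Bigr)\Bigr)\le\frac14 .
\]
\item If $\Omega$ admits $c$-approximate search with $b$ bits per point, then
\[
 \sqrt{\partial^*(\Omega)}\le C\Lambda\,b^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
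Let $a=D^{1/\ell}$, and let $(L,u,v)$ be given by Proposition~\ref{prop:local}. In both cases $u\ge v\ge1$. Given $R>0$, apply Proposition~\ref{prop:sparse} with $s\defeq R/(4W^2)$. Then $R\ge2W^2s+2s$, so Lemma~\ref{lem:feature}(2) gives $\Delta(\mathscr X_R)\ge1/(128W^2m)$ for every $R$-spread population. Hence
\[
 \sqrt{\partial^*(\Omega)}\le128W^2m\le CL^2uv .
\]
Since $\ell^4\le C(10/9)^{2\ell}$, we have $L^2\ell^4a^6\le C\Lambda$. Inserting the values of $u$ and $v$ proves both bounds on $\partial^*(\Omega)$.

In case (1) we also have $W^2\le C\Lambda\log^2(2t)$ and $m+3\le Ct\log(2t\sigma)$. The remaining assertion is therefore Lemma~\ref{lem:feature}(1).
\end{proof}

\begin{remark}
The proof uses schemes only for database sizes $n\le|\Omega|$ with $n\ge\sigma^t$ in case (1), and with $n\ge2^b$ in case (2). So the bounds do not stem from the fixed cost of storing a handful of points.
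\end{remark}

\begin{theorem}\label{thm:equivalence}
Let $(\Omega_D)_{D\ge1}$ be domains with $|\Omega_D|\le2^D$. As $D\to\infty$, the following are equivalent.
\begin{enumerate}
\item $\partial^*(\Omega_D)=D^{o(1)}$.
\item $\Omega_D$ admits $D^{o(1)}$-approximate search with $243$ bits per point, in which a query reads at most $9$ bits.
\item $\Omega_D$ admits $D^{o(1)}$-approximate search with $D^{o(1)}$ bits per point.
\item $\Omega_D$ admits $D^{o(1)}$-approximate search with $D^{o(1)}$ probes and overhead $\exp(D^{o(1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} shows that (1) implies (2), and (2) implies both (3) and (4). If (3) or (4) holds, Theorem~\ref{thm:main} gives $\sqrt{\partial^*(\Omega_D)}\le D^{6/\ell+o(1)}$ for every fixed $\ell$. This is (1).
\end{proof}

In particular, whenever any data structure achieves (3) or (4), the hashing scheme of Proposition~\ref{prop:upper} does so too.

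\section{Applications}\label{sec:appl}

We apply Theorem~\ref{thm:main} first to the spaces for which the curse was postulated, and then to spaces that have a dimension in the ordinary sense.

\subsection{L\'evy Families}

The following two statements involve only the classical Lipschitz features.

\begin{corollary}\label{cor:levy}
Let $\partial$ be a dimension function in the sense of~\cite{HSS}. Let $\mathscr X_k=(X_k,d_k,\mu_k)$ be finite $1$-spread metric measure spaces with $\partial_k\defeq\partial((\mathscr X_k)_\bullet)\to\infty$ and $\log|X_k|\le\partial_k^{O(1)}$. Let $c_k=\partial_k^{o(1)}$.
\begin{enumerate}
\item If $X_k$ admits $c_k$-approximate search with $t_k$ probes and overhead $\sigma_k$, then $t_k\log(2t_k\sigma_k)\ge\partial_k^{1/2-o(1)}$.
\item If $X_k$ admits $c_k$-approximate search with $b_k$ bits per point, then $b_k\ge\partial_k^{1/4-o(1)}$.
\end{enumerate}
\end{corollary}

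\begin{proof}
The data sets $(\mathscr X_k)_\bullet$ form a L\'evy family, so $\partial_k=O(\partial^*(X_k))$ by~\eqref{eq:bullet}. Letting $\ell$ tend to infinity slowly enough, we get $\Lambda=\partial_k^{o(1)}$ in Theorem~\ref{thm:main}. The factor $\log(2t)$ is absorbed because $\log(2t)\le\log(3\kappa)$ for $\kappa=t\log(2t\sigma)$.
\end{proof}

The Gaussian concentration assumed in~\cite{Pestov13,VP} gives an almost fully exponential bound.

\begin{corollary}\label{cor:normal}
Let $\mathscr X_k=(X_k,d_k,\mu_k)$ be finite $1$-spread metric measure spaces with $\log|X_k|\le k^{O(1)}$. Suppose that there are $c_0,C_0>0$ such that
\[
 \mu_k(B(E,\epsilon))\ge1-C_0e^{-c_0\epsilon^2k}\qquad\text{whenever }\mu_k(E)\ge\tfrac12,\ \epsilon>0 .
\]
If $X_k$ admits $k^{o(1)}$-approximate search with $t_k$ probes and overhead $\sigma_k$, then $t_k\log(2t_k\sigma_k)\ge k^{1-o(1)}$.
\end{corollary}

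\begin{proof}
We may assume that $t_k\le k$. Theorem~\ref{thm:main}(1), with $R=1$ and slowly growing $\ell$, gives $\epsilon=k^{-o(1)}$ and a set $A$ with $\mu_k(A)\ge(2t_k\sigma_k)^{-Ct_k}$ and $\mu_k(B(A,\epsilon))\le1/4$. The $\epsilon$-neighborhood of $E\defeq X_k\setminus B(A,\epsilon)$ misses $A$. Hence $(2t_k\sigma_k)^{-Ct_k}\le C_0e^{-c_0\epsilon^2k}$.
\end{proof}

\begin{remark}[optimality]\label{rem:sharp}
Every domain admits exact search with one probe and overhead $|\Omega|$, by tabulating all answers. It also admits exact search with $\lceil\log_2|\Omega|\rceil$ bits per point, by listing the database.

The cube $\{0,1\}^k$, with the uniform measure and $4/k$ times the Hamming distance, satisfies the hypotheses of Corollary~\ref{cor:normal} for large $k$. So the exponent $1$ there is optimal.

Next, take $3$-regular expanders~\cite{HLW} with between $2^k$ and $2^{O(k)}$ vertices, with the uniform measure and $2/k$ times the graph distance. A set of diameter at most one has at most $3\cdot2^{k/2}$ points, so these spaces are $1$-spread for large $k$. By the spectral gap, every $1$-Lipschitz function has variance $O(k^{-2})$. Chebyshev's inequality gives observable diameters $O(k^{-1}\alpha^{-1/2})$, and thus $k=O(\sqrt{\partial_k})$. So the exponent $1/2$ in Corollary~\ref{cor:levy}(1) is optimal, and the best exponent in Corollary~\ref{cor:levy}(2) lies between $1/4$ and $1/2$.
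\end{remark}

\begin{remark}[distance features]
Corollary~\ref{cor:levy} fails with $\mathscr X_\circ$ in place of $\mathscr X_\bullet$. Take $k\ge8$ points at mutual distance $2$, with the uniform measure. Each distance function is constant off one point, so $\partial_\Delta(\mathscr X_\circ)\ge k^2$. Yet hashing the database into $3n$ bits gives exact search with one probe.
\end{remark}

\subsection{Normed Spaces}

For a normed space, the cost of search is bounded below in terms of the linear dimension, whatever the norm.

\begin{corollary}
Every normed space of dimension $k\ge8$ contains a domain $\Omega$ with $|\Omega|\le(3k)^k$ and $\sqrt{\partial^*(\Omega)}\ge k/40$. Consequently, uniformly over all norms, $k^{o(1)}$-approximate search on $\Omega$ requires $t\log(2t\sigma)\ge k^{1-o(1)}$ if it uses $t$ probes and overhead $\sigma$, and $b\ge k^{1/2-o(1)}$ if it uses $b$ bits per point.
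\end{corollary}

\begin{proof}
Let $\Omega$ be a maximal $1/k$-separated subset of the unit ball $K$. A volume comparison gives $|\Omega|\le(3k)^k$. Let $\mu$ be the image of the normalized volume on $K$ under a Borel nearest point map to $\Omega$.

Let $A\subseteq\Omega$ have positive measure and diameter at most $1/4$. Its preimage $\tilde A\subseteq K$ has diameter at most $1/2$, so $\vol\tilde A\le2^{-k}\vol K$. For $\tau\defeq3/k$, the set $(1-\tau)\tilde A+\tau K$ lies in $K$ and within distance $6/k$ of $\tilde A$. By the Brunn--Minkowski inequality, its volume is at least $(1+\tau)^k\vol\tilde A>8\vol\tilde A$. Thus $\mu(B(A,8/k))>8\mu(A)$, and $\Omega$ is not $(1/4,8/k,8)$-sparsifiable. Now apply Lemma~\ref{lem:expand} and Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For approximate near neighbor search on worst-case data, the intrinsic dimension of geometric data sets has an operational meaning. When points have polynomial description length, concentration of the Lipschitz features forces a cost on every randomized data structure. With cluster features, concentration is also the only obstruction to search with subpolynomial approximation and memory per point. This converse makes use of the freedom to choose features that the framework of~\cite{HSS} provides.

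Three questions remain. We do not know whether the factor $\Lambda$ in Theorem~\ref{thm:main} can be replaced by a function of $c$ alone. The optimal exponent for the number of bits per point is only located between $1/4$ and $1/2$. Finally, the scheme of Proposition~\ref{prop:upper} is efficient in memory and probes, and it is open for which implicitly given domains its clusters can also be evaluated quickly.

\end{document}
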